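# Signal out of Reach: Limits of Submodular Upper Bounds from Uniform Trajectories in Generative Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Flow Network (GFN) over the $C$-element subsets of $N$ actions can be trained on the upper bounds that submodularity gives for unobserved rewards. Larouche and Durand obtain each such bound from one inequality. We ask how much is gained by combining many. We consider monotone submodular rewards and $N^d$ uniform trajectories, with $d\ge4$ and $C\ge100d$ fixed and $N\to\infty$. With high probability, $C$ inequalities suffice to bound the reward of any object within a factor $\lceil C/(d-1)\rceil$. We construct a reward for which, at almost every object, the data imply a bound within a factor $2$, yet every bound derived from at most $N^{C-14d}$ inequalities is too large by a factor $C/(30d)$. There are only $O(N^C)$ inequalities in all. For a variant of this reward, the tightest bounds induce a distribution within total variation $O(\sqrt{d/C})$ of the target, while the best of the shorter derivations give distance $1-\Theta(\sqrt{d/C})$. Unless $\mathsf{EXP}=\mathsf{BPP}$, both gaps also hold, on instances with growing $C$, for every polynomial-time method whose bounds are valid and no worse than the sum of singleton rewards.

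## 1 Introduction

GFNs learn to sample compositional objects in proportion to a reward [2]. When rewards are expensive, it is useful to infer something about objects that were never evaluated. Larouche and Durand [1] do this for submodular rewards with the inequality
$$R(x)\le R(s\cup\{a\})-R(s)+R(x\setminus\{a\}),\qquad a\in x,\quad s\subsetneq x\setminus\{a\}.\tag{1}$$
Their method, SUBo-GFN, uses the right-hand side as a training target when its three terms have been observed. They count the objects covered in this way under uniform trajectories, and describe the bias caused by optimism.

Inequality (1) uses little of what the data imply. It requires an observed parent of $x$, so $m$ trajectories cover at most $mN$ objects. One can also chain inequalities through unobserved states, and [1] suggests splicing trajectories and rearranging the submodular constraint as future work. The limit of all such improvements is the tightest bound consistent with the observations. We study whether this limit can be approached without working through most of the state space.

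**Contributions** We work with monotone submodular rewards and $N^d$ uniform trajectories, where $d\ge4$ and $C\ge100d$. Splitting an object into observed pieces bounds its reward within a factor $O(C/d)$. Our main result shows that this factor cannot be improved with $N^{C-14d}$ inequalities, even on a reward whose data imply a factor $2$ at almost every object. This result is unconditional. We then prove the same gap for valid polynomial-time methods, assuming $\mathsf{EXP}\ne\mathsf{BPP}$ and letting $C$ grow. Finally, we show that for large $C/d$ the gap can move nearly all the mass of the optimistic sampling distribution, and we determine the order of the mass that remains.

## 2 Related Works

**Information in Submodular Samples** Balcan and Harvey [3] construct matroids for which polynomially many samples leave most values undetermined. Lemma A.6 is a version of their construction. In our instances the samples do imply accurate bounds, and the obstacle is deriving them. Tight upper and lower completions of partially observed set functions are also studied by Černý et al. [11], for subadditive classes.

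**Certificates of Non-Extendability** Seshadhri and Vondrák [4] give a partial function on exponentially many points that has no submodular extension, although removing any point makes it extendable. Bhaskar and Kumar [5] develop certificates built from submodular inequalities. Related derivations appear as proof sequences for the polymatroid bound [6] and as semigraphoid inferences, which can be exponentially long [7]. These works concern exact inference from arbitrary premises. Here the observed states are polynomially many and uniformly sampled, the conclusion is approximate, and the lower bound holds at almost every object.

**Encoding Computation by Dependencies** Functional dependence and independence are used to encode algebra in the undecidability proofs of Herrmann [8] and Li [9]. The keys of Appendix A.3 are polymatroid analogues of one-time pads, in the same spirit.

## 3 Problem Setting

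We use the model of [1]. The action space $\mathcal A$ has size $N$. The states $\mathcal S$ are its subsets of size at most $C$, and the terminating states $\mathcal X$ are those of size $C$. A trajectory adds one action at a time, from $\emptyset$ to a terminating state. We write $s+a$ for $s\cup\{a\}$. The reward $R:\mathcal S\to\mathbb R_{\ge0}$ is positive on $\mathcal X$.

**Assumption 3.1 (Monotone submodular reward).** Whenever $s\subseteq s'$, $a\notin s'$ and $s'+a\in\mathcal S$,
$$R(s+a)-R(s)\ \ge\ R(s'+a)-R(s')\ \ge\ 0.$$

Monotonicity is not assumed in [1], but it holds in all of its experiments. Appendix A.7 removes it from our main theorem.

**Assumption 3.2 (Uniform trajectory collection).** For a fixed integer $d$ with $4\le d\le C$, the history $\mathcal H$ records the states and rewards along $m=N^d$ independent uniform trajectories.

All $o(1)$ terms refer to $N\to\infty$.

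### 3.1 Optimistic Generative Flow Networks

For a positive function $U$ on $\mathcal X$, let $P_U(x):=U(x)/\sum_{x'}U(x')$. The target distribution is $P:=P_R$. A GFN that fits upper bounds $U$ exactly samples from $P_U$, which is the regime of the bias analysis in [1].

## 4 Derived Upper Bounds

A *structural inequality* is one instance of either inequality in Assumption 3.1, or one constraint $R(s)\ge0$.

**Definition 4.1 (Derived bounds).** For a set $\mathcal I$ of structural inequalities, let $\operatorname{UB}_{\mathcal I}(x)$ be the supremum of $R'(x)$ over all $R':\mathcal S\to\mathbb R$ that agree with $\mathcal H$ and satisfy $\mathcal I$. Define
$$\operatorname{UB}_q(x):=\min_{|\mathcal I|\le q}\operatorname{UB}_{\mathcal I}(x).$$
The *tightest bound* $\operatorname{UB}^*(x)$ uses all structural inequalities.

The set $\mathcal I$ may depend on both $\mathcal H$ and $x$, and finding it costs nothing. We have $R\le\operatorname{UB}^*\le\operatorname{UB}_q$, and $\operatorname{UB}_1$ is already at least as tight as (1).

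### 4.1 Short Derivations

**Theorem 4.1 (Partition bound).** *Under Assumptions 3.1 and 3.2, with probability $1-o(1)$, every state of size at most $d-1$ is observed, and*
$$\operatorname{UB}_C(x)\le\lceil C/(d-1)\rceil\,R(x)\qquad\text{for all }x\in\mathcal X.$$

*Proof.* A trajectory visits a given state of size at most $d-1$ with probability at least $N^{1-d}$. Some such state is therefore missed with probability at most $N^de^{-N}$. Otherwise, split $x$ into $\lceil C/(d-1)\rceil$ observed pieces. One submodular inequality per action of $x$ bounds $R(x)$ by the sum of their rewards. By monotonicity, each of these rewards is at most $R(x)$. ∎

### 4.2 Long Derivations

**Theorem 4.2 (Length of accurate derivations).** *Fix $d\ge4$ and $C\ge100d$, and let $q=N^{C-14d}$. For every large $N$ there is a reward satisfying Assumption 3.1 with the following property. With probability $1-o(1)$ over the history of Assumption 3.2 and an independent uniform $x\in\mathcal X$,*
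$$\operatorname{UB}^*(x)\le2R(x)\qquad\text{and}\qquad\operatorname{UB}_q(x)\ge\frac{C}{30d}\,R(x).$$

*Proof sketch.* The rewards of states of size at most three encode a counter with about $(N/\log N)^{C-13d-2}$ values. Each value corresponds to the statement that a certain marginal gain is zero, and each statement implies the next. The last one implies that almost all actions add nothing to a fixed observed state, which gives the first bound.

For the second, we build one decoy function for each step of the counter. Every decoy agrees with the random history and is large at $x$. It violates structural inequalities only at states that involve its own step. A derivation must exclude all the decoys, and one inequality excludes at most $4^C$ of them. See Appendix A for details. ∎

By Theorem 4.1, the factor $C/(30d)$ is optimal up to an absolute constant. Since there are $O(N^C)$ structural inequalities, the exponent of $q$ is optimal up to the additive term $14d$. On this reward, **raising the budget from $C$ inequalities to $N^C/m^{14}$ improves the bound at a typical state by only a constant factor.**

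### 4.3 Polynomial-Time Procedures

An algorithm might compute a valid bound without writing down a derivation.

**Definition 4.2 (Sound procedure).** A *sound procedure* is a possibly randomized algorithm that receives a history with integer rewards and a state $x\in\mathcal X$. It returns a number $U(x)$ such that $U(x)\ge R(x)$ whenever the history comes from a reward $R$ satisfying Assumption 3.1.

**Theorem 4.3 (Computational gap).** *Suppose $\mathsf{EXP}\ne\mathsf{BPP}$. Fix $d\ge4$ and a sound polynomial-time procedure. There is a sequence of instances $(N,C,R)$, with $C\to\infty$ and integer rewards satisfying Assumption 3.1, such that*
$$\operatorname{UB}^*(x)\le2R(x)\qquad\text{and}\qquad U(x)\ge\frac{C}{30d}\,R(x)$$
*with probability $1-o(1)$ over the history of Assumption 3.2, a uniform $x$, and the coins of the procedure.*

*Proof sketch.* Replace the counter by an alternating Turing machine. The history can be simulated in polynomial time. If the machine accepts, the history implies the accurate bound. If it rejects, one decoy is a valid reward, and soundness forces a large answer. See Appendix A.6. ∎

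## 5 Sampling Distribution Bias

Multiplying all rewards by one constant leaves the sampling distribution unchanged, so loose bounds need not cause bias. We now show that the gaps above can cause it.

**Theorem 5.1 (Bias of tractable optimism).** *Under Assumptions 3.1 and 3.2, the following hold.*

*(a) For every reward and every $q\ge C$, with probability $1-o(1)$,*
$$\operatorname{TV}(P_{\operatorname{UB}_q},P)\le1-\lceil C/(d-1)\rceil^{-1/2}.$$

*(b) Fix $C\ge100d$, and let $U=\operatorname{UB}_q$ with $q=N^{C-14d}$. For every large $N$ there is a reward for which, with probability $1-o(1)$,*
$$\operatorname{TV}(P_{\operatorname{UB}^*},P)\le23\sqrt{d/C}\qquad\text{and}\qquad\operatorname{TV}(P_U,P)\ge1-45\sqrt{d/C}.\tag{2}$$

*(c) Suppose $\mathsf{EXP}\ne\mathsf{BPP}$. Let $U$ be computed by a sound polynomial-time procedure with $U(x)\le\sum_{a\in x}R(\{a\})$ whenever these singletons are observed. Then (2) holds with probability $1-o(1)$ along a sequence of instances with $C\to\infty$.*

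*Proof sketch.* Part (a) follows from Theorem 4.1. For (b) and (c), we add rare actions worth $C$ each. The states containing them carry most of the target mass, and the tightest bounds preserve this. Tractable bounds give value at least $C$ to most other states, which then dominate. See Appendix A.6. ∎

The condition in (c) asks that the procedure keep the trivial bound when it is tighter. Without it, one could multiply an uncertified estimate by a huge constant and call the result an upper bound.

## 6 Conclusion

Under $N^d$ uniform trajectories, combining $C$ inequalities extends the coverage of [1] to every terminating state, within a factor $O(C/d)$ for monotone rewards. In the worst case, improving this order takes $N^{C-O(d)}$ inequalities, even when the history implies accurate bounds. For large $C/d$, the difference can decide whether the optimistic distribution is close to the target or nearly disjoint from it.

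**Limitations and Future Work** Our rewards are constructed for the proof and our constants are large, so the theorems say nothing about the experiments of [1], where $C\le15$. They also do not cover adaptive trajectory collection, or estimators that give up certified optimism. Whether a similar gap occurs for coverage rewards is left open.

## 7 AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## References

[1] A. Larouche and A. Durand. Signal from structure: Exploiting submodular upper bounds in generative flow networks. arXiv:2601.21061, 2026.

[2] E. Bengio, M. Jain, M. Korablyov, D. Precup, and Y. Bengio. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.

[3] M.-F. Balcan and N. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 2018.

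[4] C. Seshadhri and J. Vondrák. Is submodularity testable? *Algorithmica*, 2014.

[5] U. Bhaskar and G. Kumar. Partial function extension with applications to learning and property testing. arXiv:1812.05821, 2018.

[6] S. Im, B. Moseley, H. Ngo, and K. Pruhs. Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. arXiv:2504.02770, 2025.

[7] F. Matúš. Lengths of semigraphoid inferences. *Ann. Math. Artif. Intell.*, 2002.

[8] C. Herrmann. On the undecidability of implications between embedded multivalued database dependencies. *Inf. Comput.*, 1995.

[9] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory*, 2023.

[10] A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. *J. ACM*, 1981.

[11] M. Černý, D. Sychrovský, F. Úradník, and J. Černý. Active value querying to minimize additive error in subadditive set function learning. arXiv:2602.23529, 2026.

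## A Proofs

**Notation** We write $h(e\mid S):=h(S+e)-h(S)$ for a marginal. A *polymatroid* is a monotone submodular function with $h(\emptyset)=0$. To verify submodularity, it suffices to check, for each unordered pair of elements, that adding one of them never increases the marginal of the other.

Polymatroids are closed under sums, truncation $\min\{h,M\}$, and substitution $S\mapsto h(\bigcup_{e\in S}\nu(e))$ for any sets $\nu(e)$. To *cap* a function $h\le M$ at $M$, add an element $o$ and give value $M$ to every set containing it. This preserves polymatroids: the marginal $M-h(S)$ of $o$ is nonnegative and nonincreasing, and all other marginals vanish once $o$ is present.

Throughout,
$$L:=10d,\qquad k:=C-L-2,\qquad t:=\lceil N^{1/3}\rceil .$$

### A.1 Rule Systems

**Definition A.1 (Rule system).** Let $\Sigma=\Sigma_1\sqcup\dots\sqcup\Sigma_k$, where $\Sigma_1,\dots,\Sigma_{3d}$ are singletons. A *word* is a set with one element from each $\Sigma_i$.

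A *rule* is a set $T=T_1\sqcup\dots\sqcup T_k$ with nonempty parts, together with injections $\pi_1,\pi_2,\pi_3:T\to\Sigma$ that map each $T_i$ into $\Sigma_i$. An *instance* of the rule is a set $K$ with one element from each $T_i$. The elements of $\Sigma_i$ and $T_i$ for $i\le3d$ are *tags*.

A set $\Theta$ of words *violates* the instance $K$ if $\pi_1K,\pi_2K\in\Theta$ and $\pi_3K\notin\Theta$.

A *rule system* has $n\ge1$ rules, a start word $W_0$ and a goal word $W_*$. Its size is $\sigma:=|\Sigma|+\sum_T|T|$. The *derivable* words form the smallest set that contains $W_0$ and violates no instance.

We consider sequences of rule systems with $d$ fixed, $N\to\infty$, and
$$100d\le C\le N^{1/60},\qquad C^2n(\sigma+t^2)=o(N).\tag{3}$$
In particular, $n\le t$ for large $N$.

The next lemma encodes one rule. On three *ports* $G=\{z_1,z_2,z_3\}$, define
$$\rho(\emptyset)=0,\quad\rho(\{z_j\})=3,\quad\rho(\{z_1,z_3\})=\rho(\{z_2,z_3\})=4,\quad\rho(\{z_1,z_2\})=\rho(G)=5.$$
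The marginals of $z_1$ at $\emptyset,\{z_2\},\{z_3\},\{z_2,z_3\}$ are $3,2,1,1$, and symmetrically for $z_2$. Those of $z_3$ are $3,1,1,0$. Thus $\rho$ is a polymatroid, and its only marginal below $1$ is $\rho(z_3\mid\{z_1,z_2\})=0$.

**Lemma A.1 (Gate).** *Let $T$ be a finite set. Assign to each $k$-subset $K\subseteq T$ a set $\phi(K)\subseteq G$. For $K\subseteq T$ and $Q\subseteq G$, put*
$$g(K\cup Q):=\begin{cases}6|K|+\rho(Q),&|K|<k,\\ 6k+\mathbf 1[Q\cap\phi(K)\ne\emptyset],&|K|=k,\\ 6k+1,&|K|>k.\end{cases}$$
*If $\phi$ never equals $\{z_3\}$, then $g$ is a polymatroid.*

*Proof.* The marginal of an element of $T$ equals $6$ when $|K|\le k-2$. It lies in $[1,6]$ when $|K|=k-1$, lies in $[0,1]$ when $|K|=k$, and is $0$ afterwards. It is therefore nonnegative and nonincreasing in $K$.

The marginal of a port $z\notin Q$ is $\rho(z\mid Q)$ when $|K|<k$. It is $\mathbf 1[z\in\phi(K),\ Q\cap\phi(K)=\emptyset]$ when $|K|=k$, and $0$ afterwards. Each expression is nonnegative and nonincreasing in $Q$. The second can exceed the first only if $z=z_3$, $Q=\{z_1,z_2\}$ and $\phi(K)=\{z_3\}$, which is excluded. ∎

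### A.2 The True Function and Its Decoys

Let $V$ be a set of $t$ *labels*, and put $u(B):=\min\{|B|,L\}$ for $B\subseteq V$. We define one *true function* and a family of *decoys* on a common set $E$.

A decoy has two parameters: a set $\Theta$ of words with $W_0\in\Theta$ and $W_*\notin\Theta$, and a polymatroid $r\le C$ on $V$ with $r(\{v\})=1$ for all $v$. For the true function, $\Theta$ is the set of all words. Each function is a sum over the following disjoint blocks.

1. **Rule blocks.** Each rule has its own three ports, and the gate on $T\cup G$ with $\phi(K)=\{z_j:\pi_jK\text{ is a word outside }\Theta\}$.
2. **Main block.** Take the gate on $\Sigma\cup G$ with $\phi(K)=\{z_1\}$ if $K$ is a word outside $\Theta$, and $\phi(K)=\emptyset$ otherwise. Delete $z_2,z_3$ and rename $z_1$ as $z_0$.
3. **Start block.** Its elements are $y_1,\dots,y_k$, $e_1,\dots,e_k$ and $z_{\rm in}$. A set $S$ has value $\min\{6|K|+3\cdot\mathbf 1[z_{\rm in}\in S],\,6k\}$, where $K$ consists of the $y_i\in S$ together with $y_1,\dots,y_j$ for every $e_j\in S$.
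4. **Output block.** Its elements are $V$ and a set $Y$ of size $k$. For $K\subseteq Y$ and $B\subseteq V$, the value of $K\cup B$ is
$$\min\{6|K|+3u(B),6k\}\ \ \text{(true)},\qquad\min\{6|K|+2u(B),6k\}+r(B)\ \ \text{(decoy)}.$$
5. **Two split blocks.** Fix $Y_0\subset Y$ of size $k-L/2$. One block is a copy $Y_0'$ of $Y_0$, with function $6|\cdot|$. The other is a copy $V'$ of $V$, with function $3u$ (true) or $2u+r$ (decoy). Each is capped at $7C$.

A *link* is a bijection $\lambda$ between two subsets of $E$. A function $h$ *respects* it if $h(\lambda S)=h(S)$ for every subset $S$ of its domain. We use these links:

- **(L1)** for each rule and each $j$, from $T+z_j$ to $\pi_jT+z_0$, extending $\pi_j$;
- **(L2)** from $\{y_1,\dots,y_k\}+z_{\rm in}$ to $W_0+z_0$, sending $z_{\rm in}$ to $z_0$;
- **(L3)** for each $v\in V$, from $Y+v$ to $W_*+z_0$, sending $v$ to $z_0$;
- **(L4)** the copying map from $Y_0\cup V$ to $Y_0'\cup V'$.

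There are $\ell:=3n+t+2$ links. Put $M:=7C(n+5)$.

**Lemma A.2.** *The true function and every decoy take values in $[0,M]$ and respect all links. Each is a polymatroid on any subset of $E$ that includes no instance violated by its set $\Theta$.*

*Proof.* There are $n+5$ blocks, each with values in $[0,7C]$. Links (L1) are respected by the definitions of $\phi$, since all ports have $\rho$-value $3$.

Let $W$ be a word, $K\subseteq W$ and $Q\subseteq\{z_0\}$. In the main block, the value of $K\cup Q$ is $\min\{6|K|+3|Q|,6k\}$ if $W\in\Theta$. It is $\min\{6|K|+2|Q|,6k\}+|Q|$ otherwise. This gives (L2) and (L3). Since $6|Y_0|+3L=6k$, truncation in the output block has no effect on subsets of $Y_0\cup V$, which gives (L4).

Finally, $\phi(K)=\{z_3\}$ in a rule block exactly when $K$ is a violated instance. Lemma A.1 therefore handles the rule blocks and the main block. The other blocks are polymatroids by the closure properties above. ∎

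### A.3 The Reward

We now add elements that let sets of size three enforce the links. Let $h$ be the true function or a decoy. Let $\hat h$ be its cap at $M$, defined on $D_0:=E+o$.

For each link $\lambda$, let $D_\lambda$ consist of a fresh copy of its domain and a new element $o_\lambda$. There are two natural injections $D_\lambda\to D_0$. The map $\gamma_{\lambda,1}$ sends the copy of $e$ to $e$, the map $\gamma_{\lambda,2}$ sends it to $\lambda(e)$, and both send $o_\lambda$ to $o$. For each such map $\gamma$, add a *key* $c_\gamma$.

For a set $S$ without keys, and $\gamma$ with domain $D_\lambda$, put
$$f(S):=\hat h(S\cap D_0)+\sum_{\lambda'}\hat h\big(\gamma_{\lambda',1}(S\cap D_{\lambda'})\big),\qquad f_\gamma(S):=\hat h\big((S\cap D_0)\cup\gamma(S\cap D_\lambda)\big).$$
Both lie in $[0,\Lambda]$, where $\Lambda:=(\ell+1)M$. For a set $\Gamma$ of keys, define
$$F(S\cup\Gamma):=\begin{cases}f(S),&\Gamma=\emptyset,\\2\Lambda+f_\gamma(S),&\Gamma=\{c_\gamma\},\\3\Lambda,&|\Gamma|\ge2.\end{cases}$$

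The elements introduced so far are the *special* actions. There are $O(\sigma+Ct)=o(N)$ of them. We add $N_b\le N/4$ *bonus* actions, with $N_b=0$ except in Theorem 5.1. The remaining actions, at least $N/2$ of them, are *ordinary*. Each ordinary action receives a label in $V$, as evenly as possible. Define
$$R_h(s):=F\big(\{\text{special actions in }s\}\cup\{\text{labels of ordinary actions in }s\}\big)+C\mu(s),$$
where $\mu(s)$ counts the bonus actions in $s$. **The reward $R$ is $R_h$ for the true function $h$.** It is integer valued, and it can be evaluated in polynomial time from the rule system.

Each action has a *footprint* in $E$. It is $\{e\}$ for $e\in E$, and $\{e,\lambda(e)\}$ for the copy of $e$ in $D_\lambda$. It is $\{v\}$ for an ordinary action with label $v$. All other actions have empty footprint. Let $\operatorname{fp}(s)$ be the union of the footprints of the actions in $s$.

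**Lemma A.3 (Locality).** *For any set $s$ of actions, the values of $R_h$ on subsets of $s$ depend only on the values of $h$ on subsets of $\operatorname{fp}(s)$. If $h$ is a polymatroid on $\operatorname{fp}(s)$, then $R_h$ is a polymatroid on $s$.*

*Proof.* Every argument of $\hat h$ used on a subset of $s$ lies in $\operatorname{fp}(s)+o$. This proves the first claim.

For the second, restrict to the special actions of $s$ and the labels of its ordinary actions. There, $f$ and all $f_\gamma$ are polymatroids. We claim that $f_\gamma(e\mid S)\le f(e\mid S)$, where $\gamma$ has domain $D_\lambda$. For $e\in D_0$, this is submodularity of $\hat h$. For $e\in D_\lambda$,
$$f_\gamma(e\mid S)\le\hat h\big(\gamma e\mid\gamma(S\cap D_\lambda)\big)=f(e\mid S),$$
where the equality holds because $h$ respects $\lambda$. For all other $e$, the left side is zero.

Hence the $F$-marginal of a non-key is nonnegative and never increases when an element is added. The marginal of a key is at least $\Lambda$ when no key is present, lies in $[0,\Lambda]$ when one is present, and is zero afterwards. So $F$ is a polymatroid on these elements. Substituting labels and adding $C\mu$ preserves this. ∎

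The true function violates no instance, so $R$ satisfies Assumption 3.1. Every singleton has reward at least $1$, so $R$ is positive on $\mathcal X$.

The $O(t)$ keys have singleton reward $2\Lambda=O(tM)$, and the other special actions have singleton reward at most $M$. By (3),
$$\delta:=\frac CN\sum_{a\text{ special}}R(\{a\})=O\!\left(\frac{C^2n(\sigma+t^2)}N\right)=o(1).\tag{4}$$

### A.4 What the History Implies

**Lemma A.4.** *Suppose that $W_*$ is derivable. Suppose also that a history of $R$ contains all states of size at most $3$, and a state $s^\circ$ made of $L$ ordinary actions with distinct labels. Then, for every $x\in\mathcal X$,*
$$\operatorname{UB}^*(x)\le6L+\sum_{a\in x\text{ not ordinary}}R(\{a\}).$$

*Proof.* Let $R'$ be monotone, submodular and consistent with the history. Write $A\to B$ if $R'(e\mid A)=0$ for every $e\in B$. When $|A|\le2$, this relation can be read from $R$. We use two facts.

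- **(i)** If $A\to B$ and $A\subseteq A'$, then $R'(A'\cup B)=R'(A')$. In particular, $\to$ is transitive.
- **(ii)** If $a\to A$, $a'\to A'$ and $R'(\{a,a'\})=R'(\{a\})+R'(\{a'\})$, then $R'(A\cup A')=R'(A)+R'(A')$.

Fact (i) holds because marginals are nonnegative and nonincreasing. For (ii), the quantity $I(A;A'):=R'(A)+R'(A')-R'(A\cup A')$ is nonnegative and nondecreasing in both arguments. By (i), $I(A+a;A'+a')=I(\{a\};\{a'\})=0$.

Until the final use of subadditivity, all sets that we evaluate have size at most $C-1$.

*Step 1: links.* We show that $R'$ respects every link on sets of size at most $C-3$. Let $\gamma$ have domain $D_\lambda$ and key $c$, and let $S\subseteq D_\lambda\setminus\{o_\lambda\}$ have such a size. The small states show that $o_\lambda\to S$ and $o\to\gamma S$. They also give $R'(\{c\})=2\Lambda$, value $M$ to each of $o,o_\lambda$, and value $2\Lambda+M$ to each of $\{c,o\},\{c,o_\lambda\}$. By (ii),
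$$R'(S+c)=R'(S)+2\Lambda,\qquad R'(\gamma S+c)=R'(\gamma S)+2\Lambda.$$
For $e\in S$, the small states show that $\{c,e\}\to\gamma e$ and $\{c,\gamma e\}\to e$. By (i), replacing the elements of $S$ by their images one at a time gives $R'(S+c)=R'(\gamma S+c)$. Thus $R'(S)=R'(\gamma S)$. Applying this to both maps of $\lambda$ proves the claim.

*Step 2: rules.* We show that $W\to z_0$ for every derivable word $W$. In the start block, $y_1\to e_1$, $\{e_{j-1},y_j\}\to e_j$ and $e_k\to z_{\rm in}$. Hence $\{y_1,\dots,y_k\}\to z_{\rm in}$, and (L2) gives $W_0\to z_0$.

Now let $K$ be an instance with $\pi_1K\to z_0$ and $\pi_2K\to z_0$. By (L1), $K\to\{z_1,z_2\}$. Since $\{z_1,z_2\}\to z_3$, we get $K\to z_3$. Then (L1) gives $\pi_3K\to z_0$.

*Step 3: labels.* As $W_*$ is derivable, (L3) gives $Y\to V$. Let $B\subseteq V$ with $|B|\le L+1$. Apply (ii) to the caps of the two split blocks, and transfer the result through (L4). This gives the first equality in
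$$R'(Y_0)+R'(B)=R'(Y_0\cup B)\le R'(Y\cup B)=R'(Y)\le R'(Y_0)+6\cdot\tfrac L2 .$$
Thus $R'(B)\le3L$.

*Step 4: ordinary actions.* If $a$ is ordinary with label $v$, then $v\to a$. So any set of at most $L+1$ ordinary actions has value at most $3L$. Since $R'(s^\circ)=3L$, we obtain $s^\circ\to a$ for every ordinary $a$. Every set $B$ of at most $\lceil C/2\rceil$ ordinary actions therefore has $R'(B)\le R'(B\cup s^\circ)=3L$.

Split the ordinary actions of $x$ into two such sets and its other actions into singletons. Subadditivity finishes the proof. ∎

### A.5 What the History Hides

Say that an action *carries* the label $v$ if its footprint contains $v$ or its copy in $V'$. Each action carries at most one label. Each label is carried by at most $\lceil N/t\rceil+4\le2N/t$ actions. Call an action *sensitive* if its footprint contains a tag or an element of $Y$.

Let $x_1,\dots,x_m$ be the terminating states of the history, and let $x_0$ be an independent uniform terminating state. Let $V_i$ be the set of labels carried by the actions of $x_i$, and put $V(J):=\bigcup_{i\in J}V_i$.

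**Lemma A.5 (Typical histories).** *With probability $1-o(1)$:*

1. *the history contains the states required by Lemma A.4;*
2. *each of $x_1,\dots,x_m$ has fewer than $3d$ sensitive actions;*
3. *$\sum_{i\in J}|V_i|-|V(J)|\le L|J|/2$ for all $J\subseteq\{0,\dots,m\}$ with $|J|\le C$.*

*Proof.* **1)** The small states are covered by Theorem 4.1. For large $N$, each trajectory starts with a suitable $s^\circ$ with probability at least $3^{-L}$, which is a constant.

**2)** The set $E$ has at most $C(n+2)$ sensitive actions, and each $D_\lambda$ has at most $C$. The total is at most $6Ct$. A given $x_i$ therefore fails with probability at most $(6C^2t/N)^{3d}\le N^{-3d/2}$. Take a union bound over the $N^d$ trajectories.

**3)** Fix $J$ of size $j\le C$, and reveal its at most $C^2$ actions one at a time. Call an action a *repeat* if it carries a label already seen. The left side of the claim is at most the number of repeats. Given the past, the next action is a repeat with probability at most $C^2(2N/t)/(N-C)\le4C^2/t$. Hence at least $5dj=Lj/2$ repeats occur with probability at most
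$$(4C^4/t)^{5dj}\le N^{-5dj/4},$$
using $C\le N^{1/60}$. There are at most $(2N^d)^j$ choices of $J$. Since $d\ge4$, the total failure probability is at most $\sum_{j\ge1}(2/N)^j$. ∎

The next lemma adapts the matroids of Balcan and Harvey [3].

**Lemma A.6.** *If property 3 of Lemma A.5 holds and $|V_0|=C$, then there is an integer polymatroid $r\le C$ on $V$ such that $r(\{v\})=1$ for all $v$, $r(V_0)=C$, and $r=u$ on all subsets of each of $V_1,\dots,V_m$.*

*Proof.* For $B\subseteq V$ and $J\subseteq\{1,\dots,m\}$, put
$$\Phi(B,J):=|B\cup V(J)|-\sum_{i\in J}(|V_i|-L),\qquad r(B):=\min\Big\{C,\ \min_{|J|<C}\Phi(B,J)\Big\}.$$
Property 3 gives $\Phi(B,J)\ge L|J|/2$ for $|J|<C$. Also, $\Phi(B,\emptyset)=|B|$, and $\Phi(B,\{i\})\ge L$ with equality when $B\subseteq V_i$. Thus $u(B)\le r(B)\le|B|$, and $r(B)=u(B)$ for $B\subseteq V_i$ with $i\ge1$.

For $1\le|J|<C$, property 3 applied to $J\cup\{0\}$ gives
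$$\Phi(V_0,J)\ge C+L|J|-L(|J|+1)/2\ge C.$$
So $r(V_0)=C$.

The function $r$ is monotone, so the submodular inequality for $B,B'$ is immediate if $r(B)=C$ or $r(B')=C$. Otherwise their minimizers $J,J'$ each have size less than $2C/L$, so $|J\cup J'|<C$. The function $\Phi$ is jointly submodular in $(B,J)$, being a coverage function minus a modular one. Therefore
$$r(B)+r(B')\ge\Phi(B\cup B',J\cup J')+\Phi(B\cap B',J\cap J')\ge r(B\cup B')+r(B\cap B').\qquad∎$$

Call a terminating state *plain* if its actions are all ordinary and have distinct labels. Plain states have reward $3L=30d$. By (4) and the estimate for repeats,
$$\mathbb P(x_0\text{ is plain})\ge1-CN_b/N-o(1).\tag{5}$$

**Lemma A.7.** *Suppose that properties 2 and 3 of Lemma A.5 hold and that $x_0$ is plain. Take $r$ from Lemma A.6. For every decoy $h$ with this $r$, the function $R_h$ agrees with the history, and $R_h(x_0)=C+2L$.*

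*Proof.* Fix $i\ge1$. The footprint of an action has at most one element in each block. By property 2, $\operatorname{fp}(x_i)$ misses a tag in the main block and in every rule block. It thus includes no word and no instance, so these blocks take the same values on its subsets for every $\Theta$.

The footprint also has fewer than $3d\le k-L/2$ elements of $Y$, so truncation in the output block has no effect. Since $r=u$ on subsets of $V_i$, the output and split blocks agree with their true versions. The start block is the same in both functions. By Lemma A.3, $R_h=R$ on all subsets of $x_i$.

Finally, $R_h(x_0)=2u(V_0)+r(V_0)=2L+C$. ∎

### A.6 Proofs of Theorems 4.2, 4.3 and 5.1

*Proof of Theorem 4.2.* Put $b:=\lfloor N/\log N\rfloor$ and $p:=k-3d=C-13d-2$. Let the $p$ positions after the tags hold digits in base $b$, so that the words are the integers $0,\dots,b^p-1$. The start word is $0$ and the goal word is $b^p-1$.

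For each $j\in\{0,\dots,p-1\}$, take one rule with $\pi_1=\pi_2$ that performs an increment with exactly $j$ carries. It changes the $j$ lowest digits from $b-1$ to $0$, adds one to the next digit provided it is below $b-1$, and keeps the others. This acts injectively in each position, so it is a rule. For each $0\le i<b^p-1$, exactly one instance $K_i$ has premise $i$, and its conclusion is $i+1$. We have $n\le C$ and $\sigma=O(N/\log N)$, so (3) holds.

Take $N_b=0$. With probability $1-o(1)$, the properties of Lemma A.5 hold and $x=x_0$ is plain. The goal is derivable, so Lemma A.4 gives $\operatorname{UB}^*(x)\le6L=2R(x)$.

For $0\le i<b^p-1$, let $h_i$ be the decoy with $\Theta=\{0,\dots,i\}$ and with $r$ from Lemma A.6. Its only violated instance is $K_i$.

Let $\mathcal I$ be any set of at most $q$ structural inequalities. Each involves only subsets of one state. The footprint of that state has at most $2C$ elements, so it includes at most $4^C$ of the sets $K_i$. For large $N$,
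$$4^Cq=4^CN^{C-14d}<b^p-1.$$
Hence some $K_i$ is included in none of these footprints. By Lemmas A.2 and A.3, $R_{h_i}$ satisfies all of $\mathcal I$. By Lemma A.7, it agrees with the history and has value $C+2L$ at $x$. Thus
$$\operatorname{UB}_q(x)\ge C=\frac C{30d}R(x).\qquad∎$$

*Proof of Theorem 4.3.* Take a language $\mathcal L\in\mathsf{EXP}\setminus\mathsf{BPP}$. Alternating polynomial space equals $\mathsf{EXP}$ [10], so $\mathcal L$ is accepted by a one-tape alternating machine using polynomially many cells. We may assume that each nonhalting configuration has two successors, possibly equal, and that there is a unique accepting halting configuration.

For an input $w$, let a word consist of the tags, one position for the machine state and head location, and one position per cell. Pad the tape so that $C=k+L+2\ge100d+|w|$.

Once the machine state, head location and scanned symbol are fixed, a transition changes two positions in a fixed way and keeps the others. For each such choice with a universal state, take a rule whose premises are the two successors and whose conclusion is the configuration. For an existential state, take one rule per successor, with $\pi_1=\pi_2$. Let $W_0$ be the accepting halting configuration and $W_*$ the initial one. Then $W_*$ is derivable exactly when $w\in\mathcal L$.

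The size $\sigma$ is polynomial in $|w|$. Set $N:=(C\sigma)^{60}$ and $N_b=0$, so that (3) holds. In randomized polynomial time we can generate the history of $R$, sample $x$, and run the procedure. Let
$$\beta(w):=\mathbb P\big(x\text{ is plain and }U(x)<C\big).$$

Suppose $w\notin\mathcal L$. Take $\Theta$ to be the set of derivable words, which omits $W_*$ and violates no instance. By Lemmas A.2 and A.3, every decoy with this $\Theta$ gives a reward satisfying Assumption 3.1 and positive on $\mathcal X$. Lemmas A.5 and A.7, with soundness, give $\beta(w)=o(1)$ as $|w|\to\infty$.

If $\beta(w)$ were bounded away from zero on all sufficiently long $w\in\mathcal L$, repeating the experiment would put $\mathcal L$ in $\mathsf{BPP}$. So $\beta(w)\to0$ along an infinite sequence of inputs in $\mathcal L$. Along it, with probability $1-o(1)$, the state $x$ is plain and $U(x)\ge C$. Lemma A.4 gives $\operatorname{UB}^*(x)\le2R(x)$ as before. ∎

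*Proof of Theorem 5.1.* **(a)** Put $U=\operatorname{UB}_q$ and $\alpha=\lceil C/(d-1)\rceil$. By Theorem 4.1, $R\le U\le\alpha R$ with probability $1-o(1)$. Let $\theta:=\sum_xU(x)/\sum_xR(x)\in[1,\alpha]$. Then $P_U\ge P/\theta$ and $P\ge(\theta/\alpha)P_U$. Hence
$$1-\operatorname{TV}(P_U,P)=\sum_x\min\{P_U(x),P(x)\}\ge\max\{1/\theta,\theta/\alpha\}\ge\alpha^{-1/2}.$$

**(b), (c)** Let $\eta:=\sqrt{L/C}<1/3$, and repeat the two preceding proofs with $N_b:=\lceil\eta N/C\rceil$. In (c), use the same coins for all $x$. Both proofs still show that "$x$ is plain and $U(x)<C$" has probability $o(1)$. By (5) and Markov's inequality, with probability $1-o(1)$ we have $U\ge C$ on at least half of $\mathcal X$. We may also assume that Lemma A.4 applies. Moreover, $U(x)\le\sum_{a\in x}R(\{a\})$, by hypothesis in (c) and because $q\ge C$ in (b).

Expectations below are over a uniform $x$. We have $\eta\le\mathbb E\mu\le\eta+C/N$. Since $R\ge C\mu$, it follows that $\mathbb ER\ge C\eta=L/\eta$.

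Lemma A.4 and (4) give $\mathbb E[\operatorname{UB}^*-R]\le6L+\delta$. As $\operatorname{UB}^*\ge R$,
$$\operatorname{TV}(P_{\operatorname{UB}^*},P)\le1-\frac{\mathbb ER}{\mathbb E\operatorname{UB}^*}\le\frac{6L+\delta}{L/\eta}\le7\eta.$$

Now let $\mathcal B:=\{x:\mu(x)\ge1\}$. The ordinary actions of a state are together worth at most $3L$, so
$$P(\mathcal X\setminus\mathcal B)\le\frac{3L+\delta}{L/\eta}\le4\eta.$$
On $\mathcal B$, the singleton rewards of the ordinary and bonus actions sum to at most $3C+C\mu\le4C\mu$. Since $\mathbb EU\ge C/2$,
$$P_U(\mathcal B)\le\frac{4C\,\mathbb E\mu+\delta}{C/2}\le10\eta.$$
Thus $\operatorname{TV}(P_U,P)\ge1-14\eta$. Substituting $\eta=\sqrt{10d/C}$ gives (2). ∎

### A.7 Removing Monotonicity

**Corollary A.1.** *Theorem 4.2 holds, with $3$ in place of $2$, when monotonicity is dropped both from Assumption 3.1 and from the structural inequalities. The reward remains nonnegative, submodular, and positive on $\mathcal X$, as in [1].*

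*Proof.* Replace one ordinary action by an action $a_0$ with empty footprint. In the reward and in every decoy, give value $\varepsilon\ge0$ to all states containing $a_0$. The marginal of $a_0$ is $\varepsilon-R_h(s)$, and all other marginals vanish once $a_0$ is present. So the modified function is nonnegative and submodular on subsets of $s+a_0$ whenever $R_h$ is a polymatroid on $s$. The lower bound on $\operatorname{UB}_q$ follows as before.

For the upper bound, first take $\varepsilon=0$. Let $R'$ be nonnegative, submodular and consistent with all states of size at most $3$. Then
$$0\le R'(s+a_0)\le R'(\{a_0\})+\sum_{a\in s}R'(a\mid\{a_0\})=0.$$
Hence $R'(a\mid s)\ge R'(a\mid s+a_0)=0$ whenever $s+a$ avoids $a_0$ and has size at most $C-1$. This is all the monotonicity used in Lemma A.4. So $\operatorname{UB}^*(x)\le2R(x)$ at every plain $x$, for every history covered by that lemma.

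For fixed visited states and fixed $x$, $\operatorname{UB}^*(x)$ is the value of a linear program whose right-hand side is affine in $\varepsilon$. The program is feasible and bounded for every $\varepsilon\ge0$, so its value is continuous in $\varepsilon$. For each $N$, there are finitely many choices of visited states and of $x$. A sufficiently small $\varepsilon>0$ therefore gives $\operatorname{UB}^*(x)\le3R(x)$ in all of these cases. ∎
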